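# The Price of Knowledge Is Hard to Know: Sharp Computational Limits for Costly Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a costly bandit, the learner sees a reward only if it pays an action-dependent fee. For independent arms, Schur, Lago and Fiez characterize the minimax regret by an easily computed quantity, the cost-adjusted information gain, and they ask whether it remains correct for general kernels. We show that, unless P = NP, no efficiently computable quantity is correct, and we determine how close one can come. We consider finite action sets, kernels bounded by one, rewards of RKHS norm at most one, and unit Gaussian noise. Suppose that there are at most $T^2$ actions and that costs differ by a factor of at most $T^a$. For $1/2<p<1$ and $q>p$, deciding whether the minimax regret is at most $T^p$ or at least $T^q$ is NP-hard if

$$q-p<\tfrac13\min\{2p-1,\ 1-p,\ a\}.$$

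If the reverse strict inequality holds, it takes polynomial time for all large $T$. The best efficient complexity measure therefore errs by a factor $T^{1/9}$ in the worst case, up to arbitrarily small powers of $T$. Hardness holds for the linear kernel in growing dimension, with positive costs given by a quadratic function of the action. The matching measure is computed by convex programming, and its analysis rests on a geometric lemma about polytopes with few vertices.

## 1 INTRODUCTION

Anyone who pays for feedback would like to know in advance what learning will cost. With correlated actions this is more than a sum of fees, because an action that needs an expensive expert review may be predictable from others that are cheap to review. A complexity measure should do this accounting. Given the kernel, the fees and the horizon, it should report the regret that an optimal learner suffers.

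Such measures exist in two cases. When observations are free, the maximum information gain $\gamma_T$ gives the minimax regret for essentially every kernel, up to logarithms [Valko et al., 2013, Ma and Scarlett, 2026]. When observations are costly but arms are independent, Schur et al. [2026] show that the rate is $\Gamma_T(c)^{1/3}T^{2/3}$, where $\Gamma_T(c)$ is their cost-adjusted information gain. Their upper bound extends to general kernels. They leave its optimality open, and conjecture that smooth costs limit the transfer of information from cheap actions to expensive ones.

We ask whether *any* efficiently computable measure can play this role. The obstacle is that a cheap proxy must be played before it can be observed. Its real price is its fee plus its suboptimality, and the reward function controls the second term. A worst-case reward function makes many expensive actions attractive while making their proxies unattractive. Finding it is a combinatorial problem.

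**Contributions.** All results concern finite action sets, with the normalization of Section 2. First, we show that approximating the minimax regret within $T^{1/9-\eta}$ is NP-hard for every $\eta>0$. So is approximating it within $(c_{\max}/c_{\min})^{1/3-\eta}$, even for the RBF kernel. The hard instances have growing dimension. Second, we give a polynomial-time measure, `QUOTE`, whose error is $\tilde O(T^{1/9})$ for every kernel and cost function. Third, the two results match at every regret exponent between $1/2$ and $1$ and every polynomial cost ratio (Theorem 2).

## 2 PROBLEM SETTING

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $C$ for universal constants. We set $L:=\log(2KT)$, and $\tilde O$ hides powers of $L$.

**Costly kernel bandits.** An instance consists of a set $\mathcal X$ of $K\ge2$ actions, a kernel $k(x,x')=\phi_x\cdot\phi_{x'}$ with $\phi_x\in\mathbb B$, costs $c:\mathcal X\to[0,\infty)$, and a horizon $T$. The reward function is $f_\theta(x):=\theta\cdot\phi_x$ for an unknown $\theta\in\mathbb B$. Equivalently, $\|f\|_k\le1$. Its gaps are $\Delta_\theta(x):=\max_z f_\theta(z)-f_\theta(x)$.

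In round $t$ the learner chooses $x_t\in\mathcal X$ and $d_t\in\{0,1\}$. If $d_t=1$, it pays $c(x_t)$ and receives a label, namely $f_\theta(x_t)$ plus independent $\mathcal N(0,1)$ noise. The minimax regret over all randomized policies is

$$R_T^*:=\inf_{\mathcal A}\sup_{\theta\in\mathbb B}\ \mathbb E_\theta\sum_{t=1}^T\big[\Delta_\theta(x_t)+c(x_t)d_t\big].$$

The cost ratio is $\rho:=c_{\max}/c_{\min}$, with $\rho:=\infty$ if $c_{\min}=0$.

**Efficient measures.** Features and costs are given as rational numbers. An *efficient measure* is a function $\Psi$ of the instance that is computable in time polynomial in the input length and $T$. It has *error* $A$ if $\Psi\le1+R_T^*\le A\Psi$ on every instance, where $A$ may depend on the instance.

**Definition 1** (Gap problem). The input of $\mathrm{GAP}(p,q,a)$ is an instance with $K\le T^2$ and $\rho\le T^a$, promised to satisfy $R_T^*\le T^p$ or $R_T^*\ge T^q$. The task is to decide which holds. The value $a=\infty$ leaves the costs unrestricted.

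## 3 PRELIMINARIES

**Designs and information gain.** A design is a vector $n\in[0,\infty)^{\mathcal X}$ of fractional label counts, and its *mass* is $\sum_z n_z$. Define

$$V_n:=I+\sum_z n_z\phi_z\phi_z^\top,\qquad s_n(x,y):=\|\phi_x-\phi_y\|_{V_n^{-1}}.$$

Thus $s_n(x,y)$ is the GP posterior standard deviation of $f(x)-f(y)$. It decreases as $n$ grows, and $s_{n/\lambda^2}\le\lambda s_n$ for $\lambda\ge1$.

Let $\gamma_T(S)$ be the maximum of $\frac12\log\det V_n$ over integer designs of mass $T$ supported on $S$, and let $\gamma_T:=\gamma_T(\mathcal X)$. The measure of Schur et al. [2026] is $\Gamma_T(c):=\int_0^{c_{\max}}\gamma_T(\{c\ge v\})\,dv$.

Both of our main proofs pass through the following quantity.

**Definition 2** (Price). The *$(\theta,\epsilon)$-price* of a design $n$ is $\sum_z n_z\,(c(z)+\Delta_\theta(z)+\epsilon)$. The design is *$(\theta,\epsilon)$-sufficient* if

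$$s_n(x,y)\le\epsilon+\Delta_\theta(x)+\Delta_\theta(y)\qquad\text{for all }x,y.$$

Let $P(\theta,\epsilon)$ be the least price of a sufficient design, and let $P(\epsilon):=\sup_{\theta\in\mathbb B}P(\theta,\epsilon)$.

**Lemma 1.** *For every $\epsilon>0$, $R_T^*\ge\frac1{10}\min\{T\epsilon,P(\epsilon)\}$. For every $\epsilon\ge1/T$, $R_T^*\le C\,(T\epsilon+L\,P(\epsilon))$.*

The lemma combines known techniques. The lower bound is a change-of-measure argument. The upper bound adds costs to the phased design of Wagenmaker et al. [2021] and uses a robust estimator in the manner of Camilleri et al. [2021].

**Remark 1** (Playing versus predicting). That policy solves convex programs at its current estimate of $\theta$ and never evaluates the supremum in $P(\epsilon)$. With a data-dependent stopping rule its regret is $\tilde O(1+R_T^*)$. Our hardness results concern predicting or certifying the regret, not attaining it.

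## 4 THEORETICAL GUARANTEES

Our main result is a dichotomy. Complete proofs are in Appendix A.

**Theorem 2.** *Fix $1/2<p<1$, $q>p$ and $a\in(0,\infty]$, and let*

$$q^*:=p+\tfrac13\min\{2p-1,\ 1-p,\ a\}.$$

- *(i) If $q<q^*$, then $\mathrm{GAP}(p,q,a)$ is NP-hard. This holds with $T$ written in unary and with at most two cost values, both in $(0,1]$.*
- *(ii) If $q>q^*$, then a deterministic polynomial-time algorithm solves $\mathrm{GAP}(p,q,a)$ for all $T\ge T_0(p,q,a)$.*

The gap $q^*-p$ is at most $1/9$, with equality at $p=2/3$ when $a\ge1/3$. In particular, it is NP-hard to tell the familiar rate $T^{2/3}$ from $T^{7/9-\eta}$.

### 4.1 HARDNESS

**The instances.** Let $G$ be a graph on $[\nu]$ with independence number $\alpha(G)$. Fix an integer $\ell\ge1$, a scale $\tau\in(0,1]$, and costs $0<c_0\le c_1$. Call tuples $i,j\in[\nu]^\ell$ *adjacent* if $i_u$ and $j_u$ are adjacent in $G$ for some $u$. Features lie in $\mathbb R\times\mathbb R^{\nu}\times\mathbb R^{[\nu]^\ell}$, and there are two kinds of actions.

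- Each tuple $j$ is a *pure* action, with cost $c_1$ and feature
$$\phi_j:=\Big(\sqrt{1-\tau^2},\ \ \frac{\tau}{2\ell}\sum_{u=1}^{\ell}e_{j_u},\ \ \frac\tau2e_j\Big).$$
- Each ordered adjacent pair $ij$ is a *mixed* action, with cost $c_0$ and feature $\phi_{ij}:=(2\phi_i+\phi_j)/3$.

We take $\tau=1$ except in Corollary 5.

**Proposition 3.** *Let $M:=\nu^\ell$ and $\alpha:=\alpha(G)^\ell$.*

- *(i) For all $\epsilon>0$, $P(\epsilon)\le72\,(\alpha c_1+Mc_0+M\epsilon)/\epsilon^2$.*
- *(ii) If $\alpha\ge2$, $c_1\le\tau/(6\ell\sqrt\nu)$ and $\epsilon\le\tau/3$, then $P(\epsilon)\ge\alpha c_1/(2\epsilon^2)$.*

*Proof sketch.* If two adjacent pure actions are both good, their mixtures are good, cheap, and reveal both values. The learner therefore needs expensive labels only on an independent set. Conversely, the middle block of the features lets a parameter of norm one make a large independent set optimal and all its mixtures poor.

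**Corollary 4.** *Fix $\eta\in(0,1/9)$. Unless P = NP, no efficient measure has error $O(T^{1/9-\eta})$, $O((1+\gamma_T)^{1/3-\eta})$ or $O(\rho^{1/3-\eta})$. Unless NP = coNP, for $p<q<q^*$ no sound system of polynomial-size, efficiently checkable certificates proves $R_T^*<T^q$ for all instances with $R_T^*\le T^p$.*

The second statement also excludes bounds that minimize an efficiently computable expression over auxiliary objects of polynomial size, such as designs or partitions. This is so even when the minimization itself is intractable.

**Corollary 5.** *For the kernel $\exp(-|x-x'|^2/2)$ on finite sets of rational points in growing dimension, it is NP-hard to approximate $R_T^*$ within $\rho^{1/3-\eta}$, for every $\eta\in(0,1/3)$.*

**Comparison to Schur et al. [2026].** For $\Gamma_T(c)$ itself no complexity assumption is needed. Take $G$ complete, $\ell=\tau=1$, $T=\nu^3$, $c_0=1/\nu$ and $c_1=1$. Proposition 3(i) and Lemma 1 with $\epsilon=1/\nu$ give $R_T^*=\tilde O(T^{2/3})$. The Gram matrix of the pure actions dominates $I/4$, so $\Gamma_T(c)\ge\frac\nu2\log\frac54$. Their bound is therefore $\Omega(T^{7/9})$. Corollary 4 shows that no efficient modification of $\Gamma_T(c)$ removes such gaps.

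Bounded derivatives of the cost do not help. For $\tau=1$, let $x_{(3)}$ be the last block of the feature of $x$. Our costs are

$$c(x)=c_0+(c_1-c_0)\big(9|x_{(3)}|^2-\tfrac54\big),$$

a quadratic with bounded coefficients. A bounded *ratio* of costs does help, as the next theorem shows.

### 4.2 AN OPTIMAL EFFICIENT MEASURE

`QUOTE` looks for two kinds of evidence that a budget of $T\epsilon$ cannot buy accuracy $\epsilon$. The *flat width* considers all pairs of actions at the single parameter $\theta=0$:

$$\omega_1(\epsilon):=\min\Big\{\max_{x,y}s_n(x,y)\ :\ \sum_z n_z(c(z)+\epsilon)\le T\epsilon\Big\}.$$

The *pair width* considers all parameters, but one pair at a time:

$$\omega_2(\epsilon):=\max\ \big[f_h(x)-f_h(y)-2\Delta_\theta(x)-2\Delta_\theta(y)\big].$$

The maximum is over $x,y\in\mathcal X$ and $\theta,h\in\mathbb B$ such that

$$T\epsilon\,f_h(z)^2\le c(z)+\epsilon+f_\theta(y)-f_\theta(z)\qquad\text{for all }z.\tag{1}$$

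Here $h$ is a perturbation that changes the ranking of $x$ and $y$ but is expensive to detect. For each pair, the program is convex jointly in $(\theta,h)$.

**Algorithm 1** `QUOTE`

1. Set $\epsilon:=1$.
2. Set $\delta:=\epsilon/2$. If $\delta<1/T$, go to step 5.
3. Compute $\max\{\omega_1(\delta),\omega_2(\delta)\}$ to additive accuracy $\delta/2$.
4. If the result is at most $5\delta/2$, set $\epsilon:=\delta$ and return to step 2.
5. Output $\hat R:=T\epsilon$.

**Theorem 6.** *`QUOTE` runs in polynomial time. On every instance, $\hat R\le20R_T^*+2$ and*

$$R_T^*\le CL^5\,\hat R\,\min\Big\{1+\gamma_T,\ \frac T{\hat R},\ \rho\Big\}^{1/3}.$$

*Moreover, $\gamma_T\le CL(1+\hat R^2/T)$. In particular, $\hat R/20$ has error $\tilde O(T^{1/9})$.*

*Proof sketch.* The terms $T/\hat R$ and $\rho$ come from the flat width. The term $1+\gamma_T$ is the main difficulty, because averaging the designs for single pairs loses $\sqrt{\gamma_T}$.

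To obtain the cube root, we first buy a cost-weighted D-optimal design. If $\omega_2$ is small, any two actions that can tie *above* the current optimal value are then close in posterior distance. Consequently, the convex hull of the suitably normalized features lies near a union of $K$ lines. The next lemma shows that only $O(\log K)$ directions remain uncertain, and we buy these one at a time.

**Lemma 7.** *Let $w_1,\dots,w_K\in\mathbb R^d$ and $b>0$. Suppose that every point of $\mathrm{conv}(0,w_1,\dots,w_K)$ is within distance $b$ of some $\mathbb Rw_z$. If the positive integer $m$ satisfies $2^m>K(8m+1)$, then all $w_z$ lie within distance $4mb$ of a subspace of dimension less than $m$.*

## 5 RELATED WORK

Paid observations have been studied by Seldin et al. [2014], Krueger et al. [2020] and Tucker et al. [2023]. The closest work is Schur et al. [2026], from which we take the model and the question. To our knowledge, the complexity of evaluating its minimax regret has not been studied.

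Costly bandits are a special case of linear partial monitoring. Fixed finite games have been classified by their rate as $T\to\infty$ [Bartók et al., 2014, Kirschner et al., 2023]. The classification allows game-dependent constants, which decide the regret when the game grows with the horizon. Our pair width is a finite-horizon relative of the pairwise observability conditions used there. The decision-estimation coefficient gives general variational bounds on regret [Foster et al., 2021, Chen et al., 2024], and Lemma 1 is in that spirit. Theorem 2 limits how well any tight formula of this kind can be evaluated.

Independence numbers also govern bandits with feedback graphs [Mannor and Shamir, 2011, Alon et al., 2015], and this suggested our reduction. There the graph is part of the observation model. Here an action reveals only its own reward, so the graph must be encoded through convexity and prices. The same restriction is what makes the cube-root approximation possible.

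## 6 CONCLUSION AND FUTURE WORK

On finite action sets, we located the boundary between the regret exponents that can be distinguished efficiently and those that cannot, assuming P ≠ NP. Beyond independent arms, every efficient complexity measure sometimes errs polynomially, and `QUOTE` attains the smallest possible exponent. We do not settle the boundary case $q=q^*$. Our hard instances have dimension polynomial in $T$, so they leave room for exact formulas for a fixed kernel on a fixed low-dimensional domain.

## A PROOFS

We use the following form of the Kiefer–Wolfowitz [1960] argument. Given $A\succ0$ and finitely many $H_i\succeq0$, some convex combination $\bar H$ of the $H_i$ satisfies

$$\operatorname{tr}\big((A+\bar H)^{-1}H_i\big)\le\log\det(A+\bar H)-\log\det A\qquad\text{for all }i.\tag{2}$$

To see this, maximize the right side. By first-order optimality, the left side is at most $\operatorname{tr}((A+\bar H)^{-1}\bar H)$. Then apply $\mu/(1+\mu)\le\log(1+\mu)$ to the eigenvalues of $A^{-1/2}\bar HA^{-1/2}$.

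### A.1 PROOF OF LEMMA 1

**Lower bound.** Consider a policy with worst-case regret $R<T\epsilon/8$. It suffices to show that $P(\theta,\epsilon)\le10R$ for each $\theta\in\mathbb B$.

Put $t:=\lfloor8R/\epsilon\rfloor+1\le T$. Let $n_z$ be the expected number of labels of $z$ in the first $t-1$ rounds under the parameter $\theta/2$. The $(\theta,\epsilon)$-price of $n$ is at most $2R+(t-1)\epsilon\le10R$.

Suppose that $n$ is not sufficient, so that $s:=s_n(x,y)>\epsilon+\Delta_\theta(x)+\Delta_\theta(y)$ for some pair. Let $h:=V_n^{-1}(\phi_x-\phi_y)/(2s)$. Then $|h|\le\|h\|_{V_n}=1/2$ and $f_h(x)-f_h(y)=s/2$. Both $\theta_\pm:=\theta/2\pm h$ lie in $\mathbb B$. Comparing any action $z$ with $x$ under $\theta_+$ and with $y$ under $\theta_-$ gives

$$\Delta_{\theta_+}(z)+\Delta_{\theta_-}(z)\ge\tfrac12\big(s-\Delta_\theta(x)-\Delta_\theta(y)\big)>\epsilon/2.$$

The KL divergence from the law of $(x_1,\dots,x_t)$ under $\theta/2$ to its law under $\theta_\pm$ is at most $\frac12\sum_z n_zf_h(z)^2\le1/8$. By Pinsker's inequality, the laws under $\theta_+$ and $\theta_-$ are within total variation $1/2$. The two regrets therefore sum to at least $t\epsilon/4>2R$, a contradiction.

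**Scaling.** Let $\lambda\ge1$. If $n$ is $(\theta/\lambda,\epsilon)$-sufficient, then $n/\lambda^2$ is $(\theta,\lambda\epsilon)$-sufficient, and its price is smaller by a factor of at least $\lambda$. Hence

$$P(\lambda\epsilon)\le P(\epsilon)/\lambda.\tag{3}$$

**Estimation.** Given a design $n$, label each $z$ an independent Poisson$(n_z)$ number of times. For a pair $x,y$, put $u:=V_n^{-1}(\phi_x-\phi_y)$ and $s:=s_n(x,y)$, so that $s^2=|u|^2+\sum_z n_z(u\cdot\phi_z)^2$. Multiply each label of $z$ by $u\cdot\phi_z$ and sum over all labels.

The sum has mean $f_\theta(x)-f_\theta(y)-\theta\cdot u$ and variance at most $2s^2$. By Chebyshev's inequality it is within $4s$ of $f_\theta(x)-f_\theta(y)$ with probability at least $7/9$. Medians over $O(L)$ repetitions are therefore within $4s_n(x,y)$ for all pairs, with probability at least $1-T^{-2}$.

**The policy.** Let $\epsilon_j:=2^{1-j}$ and $\theta_0:=0$. While $\epsilon_j\ge100\epsilon$, phase $j$ runs this estimator with an optimal design $n$ for $P(\theta_j/100,\epsilon_j/100)$. It then chooses $\theta_{j+1}\in\mathbb B$ whose reward differences are within $4s_n$ of the estimates, or $\theta_{j+1}:=0$ if none exists. After the last phase, the policy plays a maximizer of its final estimate without labels. It halts at round $T$ in any case.

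As long as all estimates are accurate, we claim that

$$\Delta_\theta\le2\Delta_{\theta_j}+\epsilon_j\quad\text{and}\quad\Delta_{\theta_j}\le2\Delta_\theta+\epsilon_j.\tag{4}$$

This holds for $j=0$. If it holds for $j$, then for all $x,y$,

$$|(\theta_{j+1}-\theta)\cdot(\phi_x-\phi_y)|\le8s_n(x,y)\le0.24\,\epsilon_j+0.16\,\big(\Delta_\theta(x)+\Delta_\theta(y)\big).$$

Taking $y$ optimal for $\theta$ gives the first inequality for $j+1$. Taking $y$ optimal for $\theta_{j+1}$ gives the second.

The expected fees of phase $j$ are always at most $CL\,P(\theta_j/100,\epsilon_j/100)$. The same bound holds for its expected gaps when (4) holds at its start. By (3), these bounds sum to at most $CL\,P(\epsilon)$. Under (4), the final action has gap at most $100\epsilon$. Some estimate fails with probability at most $1/T$, which adds at most $2$ to the expected gaps. This proves the upper bound.

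For Remark 1, stop instead when $\epsilon_j<100/T$ or $P(\theta_j/100,\epsilon_j/100)>T\epsilon_j$. By the lower bound, each of the $O(L)$ executed phases has price at most $1000R_T^*$. At stopping, $T\epsilon_j\le100+1000R_T^*$. The regret is therefore $O(L^2(1+R_T^*))$. ∎

### A.2 PROOF OF PROPOSITION 3

A set of pairwise non-adjacent tuples projects, in each coordinate, to an independent set of $G$. Its size is therefore at most $\alpha$.

**Part (i).** Fix $\theta$, write $\Delta:=\Delta_\theta$, and put $r_x:=\epsilon+\Delta(x)$. Order the tuples by nondecreasing gap. Call a tuple a *root* if no adjacent tuple precedes it. Roots are pairwise non-adjacent, so there are at most $\alpha$ of them. Build a design $n$ as follows.

- For a root $i$, put mass $36/r_i^2$ on $i$. This has price at most $36c_1/\epsilon^2+36/\epsilon$.
- For any other $i$, choose an earlier neighbor $j$ and add mass $36/r_i^2$ to each of $ij$ and $ji$. Both have gap at most $\Delta(i)$, so this has price at most $72c_0/\epsilon^2+72/\epsilon$.

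We have $\|\phi_z\|_{V_n^{-1}}\le n_z^{-1/2}$ and $\phi_i=2\phi_{ij}-\phi_{ji}$. Hence $\|\phi_i\|_{V_n^{-1}}\le r_i/2$ for every pure action. The same bound holds for mixed actions, because the norm is convex and the gap is affine in the feature. By the triangle inequality $n$ is sufficient. Summing the prices gives the claim.

**Part (ii).** Let $U$ be a maximum independent set of $G$, and let $\theta:=(0,\mathbf 1_U/\sqrt\nu,0)\in\mathbb B$. The $\alpha$ tuples in $U^\ell$ are optimal. Every other tuple has gap at least $\tau/(2\ell\sqrt\nu)$.

For $i\in U^\ell$, let $Z_i$ consist of $i$ and the mixed actions that involve $i$. Every neighbor of $i$ lies outside $U^\ell$. Hence the sets $Z_i$ are disjoint, and their mixed actions have gap at least $\tau/(6\ell\sqrt\nu)\ge c_1$. Each unit of mass in $Z_i$ thus has price at least $c_1$.

Let $n$ be sufficient, and let $N_i$ be its mass on $Z_i$. For $h:=(0,0,e_i)$, the function $f_h$ vanishes outside $Z_i$, so $\|h\|_{V_n}^2\le1+\tau^2N_i/4$. For any other $i'\in U^\ell$,

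$$\epsilon\ge s_n(i,i')\ge\frac{f_h(i)-f_h(i')}{\|h\|_{V_n}}\ge\frac1{\sqrt{4/\tau^2+N_i}}.$$

Therefore $N_i\ge\epsilon^{-2}-4\tau^{-2}\ge\epsilon^{-2}/2$. Summing over $i\in U^\ell$ completes the proof. ∎

### A.3 PROOF OF THEOREM 2(i) AND COROLLARIES 4 AND 5

We use the theorem of Håstad [1999] and Zuckerman [2007] in its gap form. For every $\zeta\in(0,1/2)$, it is NP-hard to distinguish $\nu$-vertex graphs with $\alpha(G)\ge\nu^{1-\zeta}$ (yes instances) from those with $\alpha(G)\le\nu^\zeta$ (no instances). We may assume that $\nu$ is large.

**Theorem 2(i).** Since $q<q^*$, there are rationals $p'\in(1/2,p)$ and $b,\zeta>0$, with $\zeta<1/2$, such that

$$b<\min\{(1-\zeta)(2p'-1),\ 1-p',\ a\},\qquad p'+\frac{b-\zeta}3>q.$$

Choose a positive integer $t$ such that $tp'$ and $tb$ are integers. Set

$$T:=\nu^t,\quad\ell:=t(2p'-1),\quad\tau:=1,\quad c_0:=T^{p'-1},\quad c_1:=T^bc_0.$$

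Then $M=T^{2p'-1}$, $K\le M^2\le T^2$ and $\rho\le T^a$. The instance is rational and of polynomial size. Since $t(1-p'-b)$ is a positive integer, $c_1\le1/\nu\le1/(6\ell\sqrt\nu)$.

For a no instance, $\alpha c_1\le M^\zeta T^bc_0\le Mc_0$. Proposition 3(i) with $\epsilon=c_0$ gives $P(\epsilon)\le216\,T^{p'}$. Lemma 1 then gives $R_T^*\le CL\,T^{p'}\le T^p$.

For a yes instance, take $\epsilon:=(\alpha c_1/T)^{1/3}\le(M/T)^{1/3}\le1/3$. Proposition 3(ii) and Lemma 1 give

$$R_T^*\ge\tfrac1{20}(\alpha c_1)^{1/3}T^{2/3}\ge\tfrac1{20}T^{p'+(b-\zeta)/3}\ge T^q.$$

**Corollary 4.** Take $p=2/3$, $a=1/3$, and $q$ close enough to $7/9$. The features span at most $M\le T^{1/3}$ dimensions, so $\gamma_T\le T^{1/3}\log(1+T)$. Also $\rho\le T^{1/3}$. Each of the three errors is then $o(T^{q-p})$, so such a measure would decide the gap problem. For the second statement, no instances map to instances with $R_T^*\le T^p$. A certificate system would therefore put an NP-complete problem in coNP.

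**Corollary 5.** Set $\ell:=1$, $\tau:=\nu^{-5}$, $T:=\nu^{15}$, $c_0:=\nu^{-7}$ and $c_1:=\nu^{-6}$. Use the same two choices of $\epsilon$ as above. They give $R_T^*\le CL\nu^{8+\zeta}$ for no instances and $R_T^*\ge\nu^{8+(1-\zeta)/3}/20$ for yes instances.

Write each feature as $(\sqrt{1-\tau^2},x)$, where $x$ is rational and $|x|\le\tau$. Use the points $x$ as the actions of the RBF instance. The RBF kernel has a unit-norm feature map of the form $(e^{-|x|^2/2},\,e^{-|x|^2/2}x,\,\xi_x)$, where

$$|\xi_x|^2=1-e^{-|x|^2}(1+|x|^2)\le\tau^4/2.$$

This feature is within $2\tau^2$ of $(\sqrt{1-\tau^2},x,0)$.

Fix a policy and a parameter in the common unit ball. The two laws of the transcript are within total variation $\tau^2\sqrt T$, by Pinsker's inequality. The gaps differ by at most $4\tau^2$, and each round of the linear instance loses at most $3\tau$. The minimax regrets therefore differ by at most

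$$3\tau^3T^{3/2}+4\tau^2T\le7\nu^{15/2}.$$

The yes and no cases remain a factor $\nu^{1/3-2\zeta}$ apart. Since $\rho\le\nu$ and $\zeta$ is arbitrary, the claim follows. ∎

### A.4 PROOF OF LEMMA 7

Choose $v_1,v_2,\dots$ among the $w_z$ so that $v_i$ is farthest from $\mathrm{span}(v_1,\dots,v_{i-1})$. Call this distance $a_i$. If $a_i\le4mb$ for some $i\le m$, we are done. Suppose not.

Let $e_1,\dots,e_m$ be the Gram–Schmidt basis of $v_1,\dots,v_m$, and define $\Phi v:=(e_i\cdot v/a_i)_{i\le m}$. This linear map has three properties.

- For every $v$, $\|\Phi v\|_\infty\le|v|/(4mb)$.
- By the greedy choice, $\|\Phi w_z\|_\infty\le1$ for every $z$.
- Coordinate $i$ of $\Phi v_i$ equals $1$, and all later coordinates vanish.

For $I\subseteq[m]$, the point $y_I:=\Phi(\frac1m\sum_{i\in I}v_i)$ lies in $[-1,1]^m$. For $I\ne J$, the largest index in their symmetric difference shows that $\|y_I-y_J\|_\infty\ge1/m$.

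By hypothesis, each $y_I$ is within sup-distance $1/(4m)$ of a point $y_I'$ on one of the $K$ sets $\mathbb R\,\Phi w_z$. The points $y_I'$ lie in $[-2,2]^m$ and are pairwise at sup-distance at least $1/(2m)$. A line meets this cube in a segment of sup-length at most $4$, so it contains at most $8m+1$ of them. Hence $2^m\le K(8m+1)$, a contradiction. ∎

### A.5 PROOF OF THEOREM 6

Let $\bar\gamma:=1+\max\log\det V_n$, where the maximum is over all designs of mass at most $T$. Then

$$2\gamma_T\le\bar\gamma\le1+6\gamma_T.\tag{5}$$

For the upper bound, label an action of largest posterior variance $T$ times in succession. Let $V$ be the resulting matrix and $v\le1$ the largest remaining variance. Then $Tv/2\le\log\det V\le2\gamma_T$. By concavity, $\log\det V_n\le\log\det(V+V_n-I)\le\log\det V+Tv\le6\gamma_T$.

The next lemma says that if all differences can be estimated, then any subset can estimate its own differences. Part (b) is a version of the link between design and information gain used by Ma and Scarlett [2026].

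**Lemma 8.** *Suppose that $0<N\le T$ and that a design $n$ of mass at most $N$ has $s_n(x,y)\le3\epsilon$ for all $x,y$.*

- *(a) For all $S\subseteq\mathcal X$ and $y\in S$, some design $n^S$ on $S$ of mass $2N$ has $s_{n^S}(x,y)\le C\sqrt L\,\epsilon$ for all $x\in S$.*
- *(b) $\bar\gamma\le CL(1+T\epsilon^2)$.*

*Proof.* Put $d_z:=\phi_z-\phi_y$ and $A:=I+N\phi_y\phi_y^\top$. For a design $n'$, let

$$W_{n'}:=A+\sum_z n'_zd_zd_z^\top,\qquad J(n'):=\log\det W_{n'}-\log\det A.$$

If $n'$ has mass at most $N$, the inequality $(u+v)(u+v)^\top\preceq2uu^\top+2vv^\top$ gives

$$V_{n'}-I\preceq2(W_{n'}-I),\qquad W_{n'}\preceq3V_{n'+N\mathbf 1_y}.\tag{6}$$

In particular, $\|d_z\|^2_{W_n^{-1}}\le18\epsilon^2$ for all $z$.

Each eigenvalue $\mu$ of $A^{-1/2}(W_n-A)A^{-1/2}$ is at most $4T$, so $\log(1+\mu)\le CL\,\mu/(1+\mu)$. Therefore $J(n)\le CL\sum_z n_z\|d_z\|_{W_n^{-1}}^2\le CLN\epsilon^2$. By monotonicity and concavity, every $n'$ of mass at most $N$ satisfies

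$$J(n')\le J(n+n')\le J(n)+18N\epsilon^2\le CLN\epsilon^2.$$

For (a), apply (2) to the matrices $Nd_xd_x^\top$ with $x\in S$. This gives a design $n'$ on $S$ of mass $N$ with $\|d_x\|^2_{W_{n'}^{-1}}\le CL\epsilon^2$. By (6), $n^S:=n'+N\mathbf 1_y$ works.

For (b), we may take $N=T$. By (6), $\log\det V_{n'}\le2\log\det W_{n'}\le2\log(1+T)+2J(n')$. ∎

**Step 1: running time.** The function $n\mapsto\max_{x,y}s_n(x,y)^2$ is convex and Lipschitz, and it is minimized over a rational simplex. For each pair $x,y$, the program for $\omega_2(\delta)$ maximizes a concave Lipschitz function over a bounded convex set. For $\delta\ge1/T$, that set contains all $(\theta,h)$ with $|\theta|,|h|\le1/(4T)$. The ellipsoid method solves both programs to the required accuracy in polynomial time [Grötschel et al., 1988].

**Step 2: the lower bound.** If `QUOTE` exits at step 2, then $\hat R<2$. Otherwise one of the widths at $\delta=\epsilon/2$ is at least $2\delta$.

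If $\omega_1(\delta)\ge2\delta$, then $P(0,\delta)\ge T\delta$. If $\omega_2(\delta)\ge2\delta$, take a maximizer $(x,y,\theta,h)$. By (1), every design of $(\theta,\delta)$-price at most $T\delta$ has $\|h\|_{V_n}^2\le2$. Hence

$$s_n(x,y)\ge\frac{f_h(x)-f_h(y)}{\sqrt2}\ge\sqrt2\,\big(\delta+\Delta_\theta(x)+\Delta_\theta(y)\big),$$

and the design is not sufficient. In both cases $P(\delta)\ge T\delta$, so Lemma 1 gives $R_T^*\ge\hat R/20$.

**Step 3: a criterion for upper bounds.** From now on $\epsilon:=\hat R/T\in[1/T,1]$. We have $\omega_1(\epsilon)\le3\epsilon$ and $\omega_2(\epsilon)\le3\epsilon$. This follows from step 4 of the algorithm, and it is immediate if $\epsilon=1$.

Let $n^0$ attain $\omega_1(\epsilon)$. Its mass is at most $N:=T\epsilon/(c_{\min}+\epsilon)\le T$. Lemma 8(b) and (5) prove the stated bound on $\gamma_T$.

Let $r\ge1/T$ and $A,A'\ge1$. Suppose that for each $\theta$ with $|\theta|\le1/2$, there are an optimal action $y$ and a design $n$ such that

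$$s_n(x,y)\le A\,(r+\Delta_\theta(x))\ \text{ for all }x,\qquad(\theta,r)\text{-price of }n\ \le A'Tr.\tag{7}$$

Then $R_T^*\le CL\,AA'\,Tr$. Indeed, for $\theta\in\mathbb B$, the design for $\theta/(2A)$ is $(\theta,2Ar)$-sufficient by the triangle inequality. Its $(\theta,2Ar)$-price is at most $2AA'Tr$, and Lemma 1 applies.

In the remaining steps we fix $|\theta|\le1/2$ and an optimal action $y$, write $\Delta:=\Delta_\theta$, and verify (7).

**Step 4: the term $T/\hat R$.** Take $r:=\epsilon^{2/3}\le1$ and $n:=rn^0$. Then $s_n\le3\epsilon/\sqrt r=3r$. Gaps are at most $2$, so the price is at most $r(T\epsilon+3T)\le4Tr$. Hence $R_T^*\le CL\,\hat R\,(T/\hat R)^{1/3}$.

**Step 5: the term $\rho$.** Assume $\rho<\infty$. Let $\lambda:=\rho^{1/3}$, $r:=\lambda\epsilon$ and $S_j:=\{x:\Delta(x)\le2^jr\}$. With the designs of Lemma 8(a), set

$$n:=\sum_{j\ge0}\frac{n^{S_j}}{4^j\lambda^2}.$$

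If $j$ is the least index with $x\in S_j$, then $s_n(x,y)\le C\sqrt L\,2^jr\le2C\sqrt L\,(r+\Delta(x))$. Since $Nc_{\max}\le\rho T\epsilon=\lambda^2Tr$, the price is at most

$$\sum_{j\ge0}\frac{2N(c_{\max}+2^{j+1}r)}{4^j\lambda^2}\le11\,Tr.$$

Hence $R_T^*\le CL^{3/2}\hat R\,\rho^{1/3}$.

**Step 6: designs for one comparison.** It remains to treat the term $1+\gamma_T$. We first show that for each $x$ there is a design $n^x$ with

$$s_{n^x}(x,y)\le3(\epsilon+\Delta(x)),\qquad(\theta,\epsilon)\text{-price of }n^x\ \le T\epsilon.\tag{8}$$

The argument is that of Elfving [1952]. Let $b_z:=\sqrt{(c(z)+\Delta(z)+\epsilon)/(T\epsilon)}$. Since $\omega_2(\epsilon)\le3\epsilon$,

$$\max\{h\cdot(\phi_x-\phi_y):\ |h|\le1,\ |h\cdot\phi_z|\le b_z\ \forall z\}\le3(\epsilon+\Delta(x)).$$

By convex duality, $\phi_x-\phi_y=v+\sum_z a_z\phi_z$, where $\beta:=\sum_z|a_z|b_z$ satisfies $|v|+\beta\le3(\epsilon+\Delta(x))$.

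Set $n^x_z:=|a_z|/(\beta b_z)$, or $n^x:=0$ if $\beta=0$. The price is $T\epsilon\sum_z n_z^xb_z^2\le T\epsilon$. By Cauchy–Schwarz,

$$s_{n^x}(x,y)^2\le|v|^2+\sum_{z:a_z\ne0}\frac{a_z^2}{n_z^x}=|v|^2+\beta^2.$$

This proves (8).

If $T\epsilon^2<1$, this is already enough. In that case $\bar\gamma\le CL$ by Lemma 8(b). Each $n^x$ has mass at most $T$. Applying (2) to the matrices $V_{n^x}-I$ gives a mixture $n$ of these designs with $V_{n^x}\preceq\bar\gamma V_n$ for all $x$. Thus (7) holds with $r=\epsilon$, $A=3\sqrt{\bar\gamma}$ and $A'=1$, and $R_T^*\le CL^{3/2}\hat R$.

We may therefore assume $T\epsilon^2\ge1$. Define

$$\lambda:=\max\Big\{(2\bar\gamma)^{1/3},\ \sqrt{\bar\gamma/(T\epsilon^2)}\Big\},\qquad r:=\lambda\epsilon.$$

Then $\lambda^3\ge2\bar\gamma$ and $Tr^2\ge\bar\gamma$. By Lemma 8(b), $\lambda\le C\sqrt L\,\bar\gamma^{1/3}$.

**Step 7: actions that tie above the optimum are close.** Let $\pi_z:=c(z)+\Delta(z)+r$. Apply (2) with $A=I$ to the matrices $(Tr/\pi_z)\phi_z\phi_z^\top$. This gives a design $n$ with $(\theta,r)$-price $Tr$, and hence mass at most $T$. With $V:=V_n$ and $\psi_z:=V^{-1/2}\phi_z$,

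$$|\psi_z|^2\le\frac{\bar\gamma\,\pi_z}{Tr}\le r\pi_z\le\pi_z^2.\tag{9}$$

*Claim.* Suppose that $|u|\le1/2$ and that $u\cdot\psi_z\le r+\Delta(z)$ for all $z$, with equality at $x$ and $x'$. Then $|\psi_x-\psi_{x'}|\le3r$.

To prove this, put $\theta':=\theta+V^{-1/2}u\in\mathbb B$. Its gaps are $\Delta_{\theta'}(z)=r+\Delta(z)-u\cdot\psi_z$, so both $x$ and $x'$ are optimal for it. By (9),

$$c(z)+\Delta_{\theta'}(z)=\pi_z-u\cdot\psi_z\ge\pi_z/2.$$

For any unit vector $e$, let $h:=V^{-1/2}e/\lambda\in\mathbb B$. Again by (9),

$$T\epsilon\,f_h(z)^2\le\frac{\bar\gamma\,\pi_z}{\lambda^3}\le\frac{\pi_z}2.$$

Thus $(\theta',h)$ satisfies (1) for the pair $(x,x')$. It follows that $e\cdot(\psi_x-\psi_{x'})/\lambda\le\omega_2(\epsilon)\le3\epsilon$, which proves the claim.

**Step 8: few directions remain.** Define $w_z:=\psi_z/(r+\Delta(z))$, and let $Q$ be the convex hull of all $w_z$ and the ball $2\mathbb B$. We verify the hypothesis of Lemma 7 with $b=3$.

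Take a nonzero point $v$ in the convex hull of $0$ and the $w_z$. Choose $t\ge1$ so that $tv$ lies on the boundary of $Q$. Since $0$ is interior to $Q$, some $u$ satisfies $u\cdot(tv)=1$ and $u\cdot w\le1$ for all $w\in Q$. In particular, $|u|\le1/2$.

Write $tv$ as a convex combination of one point of $2\mathbb B$ and some of the $w_z$. Every $w_x$ with positive weight has $u\cdot w_x=1$. If there is none, then $|v|\le2$. Otherwise fix one of them, $w_{x'}$. By the claim, every $w_x$ with positive weight satisfies

$$\operatorname{dist}(w_x,\mathbb Rw_{x'})\le\frac{|\psi_x-\psi_{x'}|}{r+\Delta(x)}\le3.$$

Distance to a line through the origin is convex and homogeneous. Hence $\operatorname{dist}(v,\mathbb Rw_{x'})\le3$.

Lemma 7 now gives $m\le CL$ and a subspace $E$ of dimension less than $m$ that is within $12m$ of every $w_z$.

**Step 9: buying the remaining directions.** The vectors

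$$t_x:=\frac{\psi_x-\psi_y}{r+\Delta(x)}=w_x-\frac r{r+\Delta(x)}\,w_y$$

are within $24m$ of $E$. Among their projections onto $E$, choose a basis of their span with maximum volume, indexed by $x_1,\dots,x_d$ with $d<m$. This is a barycentric spanner [Awerbuch and Kleinberg, 2008]: by Cramer's rule, every projection is a combination of this basis with coefficients in $[-1,1]$. Therefore

$$t_x=\sum_{i=1}^d a_it_{x_i}+\xi,\qquad|a_i|\le1,\quad|\xi|\le24m^2.$$

Let $n':=n+\sum_i n^{x_i}$, and consider the norm $\|v\|_*:=\|V^{1/2}v\|_{V_{n'}^{-1}}$. Since $V_{n'}\succeq V$, we have $\|\xi\|_*\le|\xi|$. By (8), $\|t_{x_i}\|_*\le3$. Hence

$$s_{n'}(x,y)=(r+\Delta(x))\,\|t_x\|_*\le27m^2\,(r+\Delta(x)).$$

Each $n^{x_i}$ has $(\theta,r)$-price at most $\lambda T\epsilon=Tr$, so $n'$ has price at most $mTr$. Thus (7) holds with $A=27m^2$ and $A'=m$. Using (5),

$$R_T^*\le CL^4\,Tr\le CL^5\,\hat R\,(1+\gamma_T)^{1/3}.$$

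Together with Steps 4 and 5, this proves the displayed bound of Theorem 6. The last assertion follows from $\min\{1+\hat R^2/T,\ T/\hat R\}\le2T^{1/3}$. ∎

### A.6 PROOF OF THEOREM 2(ii)

Run `QUOTE`, and compare $\hat R$ with a computable threshold between $22T^p$ and $23T^p$. If $p$ is irrational, first replace it by a slightly larger rational that preserves $q>q^*$.

If $R_T^*\le T^p$, then $\hat R\le22T^p$. Conversely, if $\hat R\le23T^p$, Theorem 6 gives

$$R_T^*\le CL^6\min\Big\{\hat R\,(1+\hat R^2/T)^{1/3},\ \hat R^{2/3}T^{1/3},\ \hat R\,\rho^{1/3}\Big\}\le CL^6\,T^{q^*}.$$

Since $K\le T^2$, we have $L=O(\log T)$. The right side is therefore below $T^q$ for all large $T$, and the comparison decides the gap problem. ∎
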